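# A Shorter Road for Load Balancing Guardrails: Heavy-Traffic Optimality under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guardrails are constraints that make a dispatcher spread jobs of each size evenly over a set of identical servers. Grosof, Scully, and Harchol-Balter proved that, with Poisson arrivals and Shortest-Remaining-Processing-Time (SRPT) scheduling at a fixed number of servers, any dispatching policy with guardrails has optimal mean response time in heavy traffic. They assume that the job size distribution is bounded or that its tail has upper Matuszewska index less than $-2$. We give a short proof of their theorem. It makes one sample-path estimate for a tagged job and then compares the result with an integral of M/G/1 workloads. It uses no response time formula for SRPT and no earlier heavy-traffic asymptotics. The proof needs only that job sizes have finite variance, a strictly weaker assumption than the original one.

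## 1 Introduction

A load balancer sends each arriving job to one of $k$ servers, where the job stays until it completes. If job sizes are known and preemption is free, each server should use SRPT. The choice of server is harder, because a poor choice can leave small jobs waiting at one server while another works on a large job.

Grosof, Scully, and Harchol-Balter [5] addressed this with *guardrails*, which can be added to any dispatching policy. Their main theorem says that in heavy traffic a guarded system matches one SRPT server of the same total speed. The proof has three stages. It bounds response time under a priority policy by balancing and coupling workloads. It passes from that policy to SRPT by way of Preemptive-Shortest-Job-First (PSJF). Finally, it controls the error using known asymptotics for SRPT. We ask:

> How much of this is needed to see that guardrails are optimal?

Each stage turns out to have a replacement a few lines long. This paper makes the following contributions:

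- In Section 4.3, we bound a tagged job's response time directly in terms of the arrival process. The remaining work at different servers is never compared.
- Also in Section 4.3, we compare this bound with SRPT through a single integral. The comparison holds at every load below capacity and for every size distribution with finite mean.
- In Section 4.4, we show by Cauchy–Schwarz that the integral dominates the error in heavy traffic whenever job sizes have finite variance. This proves the theorem of [5] under a weaker hypothesis.

Section 2 recalls guardrails. Section 3 states the results and discusses earlier work.

## 2 Load Balancing Guardrails

The construction in this section is from [5]. For a system with load $\rho\in(0,1)$, let

$$\ell=\ln\frac1{1-\rho},\qquad c=1+\frac1{1+\ell}.$$

A job of size $x$ has *rank* $r=\lfloor\log_c x\rfloor$, so $c^r\le x<c^{r+1}$. The dispatcher keeps a counter $G_s^r$, initially zero, for every server $s$ and rank $r\in\mathbb Z$.

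Fix a *tightness* $g\ge1$ and a dispatching policy P. Under the policy G-P, a job of size $x$ and rank $r$ goes to the server that P selects among those with

$$G_s^r+x\le\min_{s'}G_{s'}^r+gc^{r+1}.$$

The selected server's rank $r$ counter then increases by $x$. A server that empties *resets*: each of its counters drops to the smallest counter of the same rank.

We use only two properties of G-P, both immediate from these rules.

**Definition 1.** A dispatching policy is *guarded with tightness $g$* if its counters satisfy the following.

- **(G1)** At all times, $|G_s^r-G_{s'}^r|\le gc^{r+1}$ for all $r$, $s$, and $s'$.
- **(G2)** Sending a job of size $x$ and rank $r$ to $s$ adds $x$ to $G_s^r$. Any other change to a counter of $s$ is a decrease made while $s$ is empty.

## 3 Technical Summary

### 3.1 System Model

Jobs arrive in a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of a positive random variable $X$, which need not have a density. There are $k$ servers, each of speed $1/k$, and the load is $\rho=\lambda\mathbf E[X]<1$. In the heavy-traffic limit $\rho\to1$, we hold $X$, $k$, and $g$ fixed and increase $\lambda$.

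The servers use one of two preemptive scheduling policies:

- **SRPT** gives priority to the job with the least work left.
- **Priority-$c$** gives priority to the lowest rank and breaks ties in order of arrival.

We write G-P/S for dispatching policy G-P combined with scheduling policy S. The superscript SRPT alone refers to a single SRPT server of speed 1.

Every system starts empty. With $N(t)$ the number of jobs present at time $t$, we define mean response time $\mathbf E[T]$ by

$$\lambda\mathbf E[T]=\lim_{t\to\infty}\frac1t\int_0^t\mathbf E[N(u)]\,du. \tag{1}$$

By Little's law, this is the usual steady-state mean. If P is so irregular that the limit does not exist, our results hold for both the upper and the lower limit.

### 3.2 Theorem Overview

Let

$$K=1+\frac{2g(k-1)c^2}{c-1}.$$

We first bound mean response time at all loads.

**Theorem 1.** *Let $X$ have finite mean and let $\rho<1$. For any dispatching policy P, any tightness $g\ge 1$, and S either SRPT or Priority-$c$,*

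$$\mathbf E[T]^{\text{SRPT}}\le\mathbf E[T]^{\text{G-P/S}}\le c\,\mathbf E[T]^{\text{SRPT}}+\frac{K\ell}{\lambda}.$$

We prove Theorem 1 in Section 4.3. In heavy traffic, $c\to1$ and the additive term is $O(\ell^2)$. Showing that this term is negligible gives the main theorem.

**Theorem 2.** *Suppose $\mathbf E[X^2]<\infty$. For any dispatching policy P and any constant tightness,*

$$\lim_{\rho\to1}\frac{\mathbf E[T]^{\text{G-P/SRPT}}}{\mathbf E[T]^{\text{SRPT}}}=\lim_{\rho\to1}\frac{\mathbf E[T]^{\text{G-P/Priority-}c}}{\mathbf E[T]^{\text{SRPT}}}=1.$$

*In particular, this holds if $X$ is bounded or its tail has upper Matuszewska index less than $-2$.*

We prove Theorem 2 in Section 4.4. Its last sentence is Theorem 2 of [5]. Optimality among all load balancing policies follows, as it does there.

**Corollary 1.** *Under the assumptions of Theorem 2, let S be SRPT or Priority-$c$, and let P′/S′ be any combination of dispatching and scheduling policies. Then*

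$$\limsup_{\rho\to1}\frac{\mathbf E[T]^{\text{G-P/S}}}{\mathbf E[T]^{\text{P}'/\text{S}'}}\le1.$$

### 3.3 Relationship to Prior Work

The closest work is [5], which builds on size-balancing dispatchers of Avrahami and Azar [1] and Down and Wu [3]. From [5] we take the plan of following a tagged job under Priority-$c$, the comparison of counters at the two ends of an interval, and the integral that produces $\ell$. We assume none of its lemmas. The proofs differ as follows.

| Task | In [5] | Here |
|---|---|---|
| Bound a tagged job | Work balance, a coupling to one server, and a second balance argument (Lemmas 1–3) | One count of the work done in a busy interval (Lemmas 1 and 2) |
| Compare with SRPT | A three-case comparison with PSJF (Appendix B), then formulas for PSJF and SRPT | A telescoping sum and a count of jobs (Lemmas 3 and 4) |
| Control the error | An extension of asymptotics of Lin, Wierman, and Zwart [8] (Appendix C) | Cauchy–Schwarz (Lemma 5) |

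Later work offers a shortcut for the second stage. Scully, Grosof, and Mitzenmacher [12, Theorem 9.1] show that running PSJF on estimates in $[\beta x,\alpha x]$ increases mean response time by a factor of at most $\alpha/\beta$. Apart from tie-breaking, this covers single-server Priority-$c$. That route still passes through PSJF, relies on a substantial theorem, and leaves the other two stages in place. We do not use it.

Lemma 4 is a one-sided version of the work integral identity WINE of Scully, Grosof, and Harchol-Balter [11], with original sizes in place of remaining sizes. Weighting work by the reciprocal of original size is also the idea behind fractional flow time in online scheduling [2]. Xie, Scully, Righter, and Grosof [15] combine WINE with size buckets for the generalized switch, assuming bounded job durations.

Heavy-traffic optimality results for central-queue systems [7, 11] control an $O(\ell)$ error under the assumption $\mathbf E[X^2(\ln X)^+]<\infty$. Lemma 5 controls an $O(\ell^2)$ error under finite variance alone. We have not seen it stated before.

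## 4 Analysis of Guarded Policies

### 4.1 Preliminaries and Notation

We extend the Poisson process to the whole time axis. A system ignores arrivals that precede its start. We write $\mathbf E[Y;\mathcal A]$ for $\mathbf E[Y\mathbf 1_{\mathcal A}]$. For a time interval $I$ and a size $y>0$:

- $V_s^r(I)$ is the total size of the rank $r$ jobs sent to server $s$ during $I$, and $V^r(I)=\sum_sV_s^r(I)$.
- $A_y(I)$ is the total size of the jobs smaller than $y$ that arrive during $I$.
- $\rho_y=\lambda\mathbf E[X;X<y]$ is the load of those jobs.
- $W_y(t)=\sup_{u\le t}\bigl(A_y[u,t)-(t-u)\bigr)$ is the stationary workload of a speed 1 server that receives only those jobs.

Besides Little's law, we use four classical facts.

- **(F1) Poisson arrivals** [6, 14]. Given a tagged job's arrival time and size, the other arrivals have their original distribution. Those before and after the tagged job are independent.
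- **(F2) Pollaczek–Khinchine formula** [6]. The mean of $W_y(t)$ is
$$w(y)=\frac{\lambda\mathbf E[X^2;X<y]}{2(1-\rho_y)}.$$
- **(F3) Busy periods** [6]. If $Z\ge0$ is independent of the arrivals after time 0, then $\inf\{t\ge0:t\ge Z+A_y(0,t]\}$ has mean $\mathbf E[Z]/(1-\rho_y)$.
- **(F4) Optimality of SRPT** [10, 13]. On one server with any arrival sequence, SRPT minimizes the number of jobs present at every time, even among schedules that share the server.

A speed 1 server can imitate $k$ servers of speed $1/k$. So (F4) gives, for every load balancing policy P′/S′,

$$\mathbf E[T]^{\text{SRPT}}\le\mathbf E[T]^{\text{P}'/\text{S}'}. \tag{2}$$

### 4.2 Bounding Response Time: Key Steps

The first step says that a busy server receives little more than a $1/k$ share of each rank.

**Lemma 1.** *Under a guarded policy, if server $s$ is nonempty throughout a bounded closed interval $I$, then for every rank $q$,*

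$$kV_s^q(I)\le V^q(I)+2g(k-1)c^{q+1}.$$

We apply this from the start of the busy interval that a tagged job joins. Work arriving before and after the job is then handled by the same estimate.

**Lemma 2.** *Under a guarded policy with Priority-$c$ servers, a job of size $x$ and rank $r$, arriving at any given time, has expected response time*

$$\mathbf E[T(x)]\le\frac{w(c^{r+1})+Kx}{1-\rho_{c^r}}.$$

Since $x<c^{r+1}$ and $c\le2$, this also recovers Theorem 1 of [5].

It remains to average over $x$ and compare with SRPT. Both steps lead to the integral

$$F=\int_0^\infty\frac{w(y)}{y^2}\,dy.$$

**Lemma 3.** *Under a guarded policy with Priority-$c$ servers, $\lambda\mathbf E[T]\le cF+K\ell$.*

**Lemma 4.** $\lambda\mathbf E[T]^{\text{SRPT}}\ge F$.

### 4.3 Bounding Response Time: Proofs

#### 4.3.1 Proof of Lemma 1

Let $s'\ne s$. By (G2), the dispatches and resets in $I$ raise $G_s^q$ by exactly $V_s^q(I)$ and raise $G_{s'}^q$ by at most $V_{s'}^q(I)$. By (G1), the difference $G_s^q-G_{s'}^q$ can rise by at most $2gc^{q+1}$. Hence

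$$V_s^q(I)-V_{s'}^q(I)\le2gc^{q+1}.$$

Summing over the $k-1$ servers $s'\ne s$ gives the claim. ∎

#### 4.3.2 Proof of Lemma 2

Shift time so that the tagged job $j$ arrives at time 0. Let $s$ be its server and $T$ its response time. Let $b\le0$ be the earliest time such that $s$ holds a job of rank at most $r$ throughout $[b,0]$. If $j$ finds no such job, then $b=0$.

Fix $t\in[0,T)$. Throughout $[b,t]$, server $s$ works on jobs of rank at most $r$ that arrived at time $b$ or later. It serves no rank $r$ job that arrived after $j$, and it does not finish $j$. Therefore

$$\frac{t-b}{k}<V_s^r[b,0]+\sum_{q<r}V_s^q[b,t].$$

Multiply by $k$ and apply Lemma 1 to each term. The errors add up to

$$2g(k-1)\sum_{q\le r}c^{q+1}=2g(k-1)\frac{c^{r+2}}{c-1}\le(K-1)x.$$

Grouping the arrivals into those before $j$, the job $j$ itself, and those after $j$, we get

$$t-b<A_{c^{r+1}}[b,0)+x+A_{c^r}(0,t]+(K-1)x.$$

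By definition, $A_{c^{r+1}}[b,0)+b\le W_{c^{r+1}}(0)$. So with $Z=W_{c^{r+1}}(0)+Kx$,

$$t<Z+A_{c^r}(0,t]\qquad\text{for all }t\in[0,T).$$

Thus $T\le\inf\{t\ge0:t\ge Z+A_{c^r}(0,t]\}$, a bound that depends on the arrivals alone. Taking expectations with (F1), (F2), and (F3) proves the lemma. ∎

#### 4.3.3 Proof of Lemma 3

The integral of $N$ over $[0,t]$ is at most the total response time of the jobs arriving in $[0,t]$. So by (1), $\mathbf E[T]$ is at most the average over $x$ of the bound in Lemma 2.

Let $\sigma_r=\rho_{c^{r+1}}-\rho_{c^r}$ be the load of rank $r$. Jobs of this rank have size at least $c^r$, so they arrive at rate at most $c^{-r}\sigma_r$. Hence

$$\lambda\mathbf E[T]\le\sum_rc^{-r}\,\frac{\sigma_r\,w(c^{r+1})}{1-\rho_{c^r}}+K\sum_r\frac{\sigma_r}{1-\rho_{c^r}}. \tag{3}$$

The second sum is a lower Riemann sum for $\int_0^\rho dz/(1-z)=\ell$.

For the first sum, (F2) shows that $(1-\rho_y)w(y)$ is nondecreasing in $y$. Thus $(1-\rho_{c^r})\,w(c^r)\le(1-\rho_{c^r}-\sigma_r)\,w(c^{r+1})$, which rearranges to

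$$\frac{\sigma_r\,w(c^{r+1})}{1-\rho_{c^r}}\le w(c^{r+1})-w(c^r).$$

Now write $c^{-r}=c\int_{c^{r+1}}^\infty y^{-2}\,dy$ and exchange sum and integral, all terms being nonnegative. The first sum in (3) is at most

$$c\int_0^\infty\frac1{y^2}\sum_{r:\,c^{r+1}\le y}\bigl(w(c^{r+1})-w(c^r)\bigr)\,dy\le cF,$$

because the inner sum telescopes to at most $w(y)$. ∎

#### 4.3.4 Proof of Lemma 4

Consider the stationary single-server SRPT system, in which $\mathbf E[N(t)]=\lambda\mathbf E[T]^{\text{SRPT}}$. Let $x_1,\dots,x_{N(t)}$ be the original sizes of the jobs present at time $t$.

The server does at most $t-u$ work during $[u,t)$. So for every $u\le t$, at least $A_y[u,t)-(t-u)$ work remains from jobs of original size less than $y$. It follows that $W_y(t)\le\sum_ix_i\mathbf 1\{x_i<y\}$, and so

$$\int_0^\infty\frac{W_y(t)}{y^2}\,dy\le\sum_{i=1}^{N(t)}x_i\int_{x_i}^\infty\frac{dy}{y^2}=N(t).$$

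Taking expectations proves the lemma. ∎

#### 4.3.5 Proof of Theorem 1

The lower bound is (2). For Priority-$c$ servers, the upper bound follows from Lemmas 3 and 4.

For SRPT servers, note that P may look at the servers' queues, so changing the scheduling policy may change its decisions. We therefore take the decisions made in the G-P/SRPT system and replay them on Priority-$c$ servers. Neither scheduling policy idles while it has work, so each server empties at the same times in both systems. The replayed decisions thus satisfy (G1) and (G2), and the upper bound applies to the replay. By (F4), each SRPT server holds no more jobs than its Priority-$c$ copy at any time. The upper bound therefore applies to G-P/SRPT as well. ∎

### 4.4 Asymptotic Behavior of Guarded Policies

The last step is to show that $F$ outgrows the additive term of Theorem 1.

**Lemma 5.** *If $\mathbf E[X^2]<\infty$, then $\ell^2/F\to0$ as $\rho\to1$.*

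*Proof.* Let $a=(1-\rho)^{-1/3}$, and take $\rho$ close enough to 1 that $m=\mathbf E[X^2;X<a]$ is positive. By Cauchy–Schwarz,

$$\frac{\ell^2}{9}=\Bigl(\int_a^{a^2}\frac{dy}{y}\Bigr)^2\le F\int_a^{a^2}\frac{dy}{w(y)}.$$

We show that the last integral tends to 0. For $y\ge a$, (F2) gives

$$\frac1{w(y)}\le\frac2m\Bigl(\frac{1-\rho}{\lambda}+\mathbf E[X;X\ge y]\Bigr).$$

We have $a^2(1-\rho)=1/a$ and $\int_a^\infty\mathbf E[X;X\ge y]\,dy=\mathbf E[X(X-a);X\ge a]$. Hence

$$\int_a^{a^2}\frac{dy}{w(y)}\le\frac2m\Bigl(\frac1{\lambda a}+\mathbf E[X^2;X\ge a]\Bigr).$$

As $\rho\to1$, we have $a\to\infty$, $\lambda\to1/\mathbf E[X]$, and $m\to\mathbf E[X^2]\in(0,\infty)$. The right side therefore tends to 0. ∎

*Proof of Theorem 2.* Let S be either scheduling policy. Theorem 1 and Lemma 4 give

$$1\le\frac{\mathbf E[T]^{\text{G-P/S}}}{\mathbf E[T]^{\text{SRPT}}}\le c+\frac{K\ell}{F}.$$

Since $c\le2$ and $1/(c-1)=1+\ell$, we have $K\le1+8g(k-1)(1+\ell)$. So $K\ell/F\to0$ by Lemma 5, while $c\to1$. The theorem's last sentence holds because either of its conditions implies $\mathbf E[X^2]<\infty$ (Appendix A). ∎

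### 4.5 Optimality of Guarded Policies

*Proof of Corollary 1.* By (2), the ratio in the corollary is at most $\mathbf E[T]^{\text{G-P/S}}/\mathbf E[T]^{\text{SRPT}}$. This tends to 1 by Theorem 2. ∎

## 5 Conclusion

Guardrails enter the analysis once, to limit the share of each rank that a busy server receives. The rest of the proof concerns the mean workload $w(y)$ of an M/G/1 queue and its integral $F$. Together they give heavy-traffic optimality for every job size distribution with finite variance.

We do not settle the case of infinite variance. Theorem 1 still applies there, but Lemma 5 can fail. For example, if $\mathbf P\{X>y\}=y^{-2}$ for $y\ge1$, then direct integration gives $F=\Theta(\ell^2)$, the same order as our error term when $k\ge2$. Such distributions call for a sharper estimate of the error.

## References

[1] N. Avrahami and Y. Azar. Minimizing total flow time and total completion time with immediate dispatching. *Proc. SPAA*, 2003.

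[2] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. Online weighted flow time and deadline scheduling. *J. Discrete Algorithms* 4(3), 2006.

[3] D. G. Down and R. Wu. Multi-layered round robin routing for parallel servers. *Queueing Systems* 53(4), 2006.

[4] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[5] I. Grosof, Z. Scully, and M. Harchol-Balter. Load balancing guardrails: Keeping your heavy traffic on the road to low response times. *Proc. ACM Meas. Anal. Comput. Syst.* 3(2), Article 42, 2019. arXiv:1905.03439.

[6] M. Harchol-Balter. *Performance Modeling and Design of Computer Systems: Queueing Theory in Action*. Cambridge University Press, 2013.

[7] Y. Hong and Z. Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231, 2023.

[8] M. Lin, A. Wierman, and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68(10), 2011.

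[9] W. Matuszewska. On a generalization of regularly increasing functions. *Studia Mathematica* 24, 1964.

[10] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16(3), 1968.

[11] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[12] Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. *Proc. ITCS*, 2022. arXiv:2110.00633.

[13] D. R. Smith. A new proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 26(1), 1978.

[14] R. W. Wolff. Poisson arrivals see time averages. *Operations Research* 30(2), 1982.

[15] R. Xie, Z. Scully, R. Righter, and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

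## A Matuszewska Index

We check the standard fact that the hypothesis of [5] implies finite variance. This is clear for bounded $X$.

Otherwise, let $h(y)=\mathbf P\{X>y\}$. By the definition of the upper Matuszewska index [4, 9], an index less than $-2$ provides constants $C$ and $\alpha<-2$ such that

$$\limsup_{y\to\infty}\frac{h(\gamma y)}{h(y)}\le C\gamma^\alpha\qquad\text{for all }\gamma>1.$$

Choose $\gamma>1$ with $C\gamma^{\alpha+2}<1$. Then

$$\mathbf E[X^2]=\int_0^\infty2y\,h(y)\,dy\le1+\sum_{n\ge0}\gamma^{2n+2}h(\gamma^n),$$

and the series converges by the ratio test.

The converse fails. A tail with $h(y)\sim(y\ln y)^{-2}$ has finite variance and index exactly $-2$. Theorem 2 covers this distribution, while the theorem of [5] does not.
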